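\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\title{Distributional nearest neighbors: sharp CRPS-error bounds\\ for convex aggregation over all values of $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training sample of size $n$ yields $n$ distributional nearest neighbor forecasts, one for each number $k$ of neighbors. We study the convex aggregation of all of them under the Continuous Ranked Probability Score (CRPS), with a validation sample whose size is a fixed fraction of $n$. General aggregation theory offers a regret of order $\sqrt{(\log n)/n}$ for a dictionary this large. For bounded responses, we show that minimizing the validation error has regret $O(\sqrt{\log n}\,n^{-3/4})$ in any dimension. We then construct distributions in the plane showing that neither the exponent nor the logarithmic factor can be improved. This lower bound covers every rank-based estimator, that is, every estimator that uses the test point only to rank the sample by distance. Finally, we consider covariates with a density in a fixed dimension $d\geq2$ and responses with a bounded moment of order $p$. The minimax regret of rank-based estimators is then still of order $\sqrt{\log n}\,n^{-3/4}$ when $p>4$, and it is of order $n^{-(1-1/p)}$ when $1<p<4$.
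\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation and related literature.}
The distributional $k$-nearest neighbor (KNN) method forecasts a response $Y$ at a covariate value $x$ by the empirical distribution of the responses at the $k$ training points closest to $x$. Instead of choosing one value of $k$, a forecaster can mix all $n$ of them and fit the mixture weights on a validation sample of size $N$. This is convex aggregation, also called stacking \citep{Breiman96}. The mixtures are exactly the weighted nearest neighbor rules of \citet{Stone77} with nonincreasing weights. They include the weights produced by bagging \citep{BCG10} and the asymptotically optimal nonnegative weights of \citet{Samworth12}. We ask how much is lost by learning the best such weights from data.

\citet{DZ24} bound the CRPS regret of convex aggregation of $M$ forecasts by a multiple of $\sqrt{M\log N/N}$. They verify their assumptions for KNN, with a constant that involves $\max_i|Y_i|$, and they point out that considering every $k$ means $M=n$. In that case their bound does not tend to zero when $N\leq n$. The optimal theory for arbitrary dictionaries does better. For the squared loss and $M=n\asymp N$, it gives the rate $\sqrt{(\log n)/n}$ \citep{Tsybakov03,Lecue13}. Oracle inequalities specific to nearest neighbors, such as those of \citet[Chapters 7 and 8]{GKKW02} and \citet{Azadkia19}, compare with the best single $k$. Rates for distributional KNN under smoothness assumptions are given by \citet{Pic23}. We are not aware of a distribution-free lower bound for competing with the best mixture of KNN forecasts.

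Convex hulls of small classes are well understood \citep{BP90,vdVW96,Carl97}. In particular, the exponent $3/4$ is known to appear in upper bounds when the base class has covering numbers of order $1/\epsilon$ \citep{BKP02,Mendelson02}. Our upper bounds use this theory and the offset method of \citet{LRS15}. Lower bounds for abstract dictionaries, however, do not transfer to KNN. Here the dictionary cannot be chosen freely. It is trained on the same distribution on which it is evaluated, and it is constrained by Euclidean geometry.

\paragraph{Contributions.}
For bounded responses, $d\geq2$ and $N$ a fixed fraction of $n$, we prove that the minimax regret of rank-based estimators is of order
\[
\sqrt{\log n}\;n^{-3/4},
\]
and that validation error minimization attains it. The upper bound rests on the observation that the KNN forecasts form a path of length $O(\log n)$. The main contribution is the lower bound. We build a planar distribution whose KNN forecasts contain about $n^{1/4}$ well separated directions at each of about $\log n$ scales of $k$. The bound applies to every way of choosing the weights, including cross-validation on the pooled data followed by refitting. For unbounded responses and covariates with a density in fixed dimension, we replace $\max_i|Y_i|$ by an integral of the tails of $Y$. This gives the minimax rate under a moment of order $p>1$ for every $p\neq4$, and shows that the exponent changes at $p=4$.

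\paragraph{Structure of the paper.}
Section~\ref{sec:background} fixes the setting and the goals. Section~\ref{sec:main} states the concentration bound (Theorem~\ref{thm:upper}), the lower bound (Theorem~\ref{thm:lower}) and the extension to unbounded responses (Theorem~\ref{thm:tails}). Section~\ref{sec:example} describes the planar example. The proofs are in the appendices.

\section{Background on nearest neighbor aggregation and main goals}\label{sec:background}

\subsection{Nearest neighbor forecasts and their risk}
Let $(X,Y)\in\R^d\times\R$ with $\E|Y|<\infty$. We observe a training sample $\mathcal D_n=\{(X_i,Y_i)\}_{i\leq n}$ and a validation sample $\mathcal D_N'=\{(X_i',Y_i')\}_{i\leq N}$, made of independent copies of $(X,Y)$. The CRPS of a distribution function $F$ \citep{MW76} and the risk of a forecast $x\mapsto F_x$ are
\[
S(F,y)=\int_\R\big(\one_{\{y\leq z\}}-F(z)\big)^2\,dz,\qquad \Risk(F)=\E[S(F_X,Y)].
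\]
The expectation in $\Risk$ is over a fresh pair $(X,Y)$ only.

Let $Y_{(i)}(x)$ be the response of the $i$-th closest training point to $x$ in Euclidean distance, with ties broken by index. For $1\leq k\leq n$ and $\lambda$ in the simplex $\Lambda_n\subset\R^n$, set
\[
\hat F^k_x(z)=\frac1k\sum_{i=1}^k\one_{\{Y_{(i)}(x)\leq z\}},\qquad
\hat F^\lambda_x=\sum_{k=1}^n\lambda_k\hat F_x^k .
\]
The mixture gives weight $\sum_{k\geq i}\lambda_k/k$ to the $i$-th neighbor. Every nonincreasing probability vector is obtained in this way.

\subsection{Convex aggregation and regret}
The regret of an estimator $\tilde F$ is
\[
\Reg(\tilde F)=\Risk(\tilde F)-\min_{\lambda\in\Lambda_n}\Risk(\hat F^\lambda).
\]
The procedure studied by \citet{DZ24} is $\hat F^{\hat\lambda}$, where
\[
\hat\lambda\in\mathop{\mathrm{arg\,min}}_{\lambda\in\Lambda_n}\ \frac1N\sum_{i=1}^NS(\hat F^\lambda_{X_i'},Y_i').
\]
Minimizers are always chosen measurably.

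\medskip\noindent
\textbf{Goal 1:} bound $\Reg(\hat F^{\hat\lambda})$ without smoothness assumptions.

\medskip
We compare this procedure with a much larger class.

\begin{definition}\label{def:rank}
Let $\pi(x)$ be the permutation that orders the $n+N$ observed covariates by their distance from $x$. An estimator is rank-based if $\tilde F_x=\Psi(\mathcal D_n,\mathcal D_N',\pi(x))$ for a measurable map $\Psi$ with values in the distribution functions.
\end{definition}

The map $\Psi$ may use both samples in any way. Thus $\hat F^{\tilde\lambda}$ is rank-based for every data-driven $\tilde\lambda$. So are rules refitted on both samples, and rules whose weights at $x$ depend on the ranked responses.

\medskip\noindent
\textbf{Goal 2:} find the smallest worst-case regret that a rank-based estimator can achieve.

\section{Main results}\label{sec:main}
Throughout, $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Their values may change from line to line.

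\subsection{Regret of convex aggregation}
The first result holds conditionally on the training sample, with no assumption on $X$.

\begin{theorem}\label{thm:upper}
Let $B_n=\max_iY_i-\min_iY_i$. For all $n,N\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ given $\mathcal D_n$,
\[
\Reg(\hat F^{\hat\lambda})\leq CB_n\left(\frac{\sqrt{\log(en)}}{N^{3/4}}+\frac{\log(1/\delta)}{N}\right).
\]
Moreover, $\E[\Reg(\hat F^{\hat\lambda})\mid\mathcal D_n]\leq CB_n\sqrt{\log(en)}\,N^{-3/4}$.
\end{theorem}

This rate is smaller, by a factor $N^{1/4}$, than the rate $\sqrt{(\log n)/N}$ that \citet[Theorem 2]{DZ24} obtain for selecting a single $k$, although the oracle here is stronger. The proof does not use the Euclidean structure and applies to any way of ranking the training points.

\subsection{A matching lower bound}
Binary responses are enough to show that Theorem~\ref{thm:upper} is sharp. We keep track of the frequency $v$ of the event $\{Y=1\}$, since rare events will be needed for heavy tails.

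\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $m_0\geq2$ with the following property. Let $d\geq2$, $N\leq n$ and $m_0/n\leq v\leq1/8$. For every rank-based estimator $\tilde F$, there is a law of $(X,Y)$ such that $X$ has a bounded and compactly supported density on $\R^d$, $Y\in\{0,1\}$, $\PP(Y=1)=v$, and
\[
\E\big[\Reg(\tilde F)\big]\geq c_0\,\frac{v^{1/4}\sqrt{\log(nv)}}{n^{3/4}} .
\]
\end{theorem}

The choice $v=1/8$ matches Theorem~\ref{thm:upper} when $N$ is proportional to $n$. For binary responses, the CRPS of $\hat F^\lambda$ is the squared error of its mean. Theorem~\ref{thm:lower} is therefore also a lower bound for stacking ordinary KNN regression estimates.

\subsection{Beyond bounded responses}
The factor $B_n$ grows with $n$ when $Y$ is unbounded. In fixed dimension it can be replaced by a functional of the tails
\[
v(z)=\min\{\PP(Y\leq z),\PP(Y>z)\}.
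\]

\begin{theorem}\label{thm:tails}
Assume that $X$ has a density on $\R^d$ and that $N\leq n$. Then
\[
\E\big[\Reg(\hat F^{\hat\lambda})\big]\leq C_d\int_\R\psi(v(z))\,dz,\qquad
\psi(v)=\min\left\{v\log(e+nv),\ \frac{v^{1/4}\sqrt{\log(e+nv)}}{N^{3/4}}\right\}.
\]
\end{theorem}

To combine Theorems~\ref{thm:lower} and~\ref{thm:tails}, define
\[
\mathfrak R_{n,N}(d,p)=\inf_{\tilde F}\ \sup\ \E[\Reg(\tilde F)].
\]
The infimum is over rank-based estimators. The supremum is over the laws for which $X$ has a density on $\R^d$ and $\|Y\|_{L^p}\leq1$.

\begin{corollary}\label{cor:minimax}
Fix $d\geq2$, $p\in(1,\infty]$ and $\rho\in(0,1]$. For $n$ large enough and $\rho n\leq N\leq n$,
\[
\mathfrak R_{n,N}(d,p)\asymp
\begin{cases}
\sqrt{\log n}\;n^{-3/4}&\text{if }4<p\leq\infty,\\[2pt]
n^{-(1-1/p)}&\text{if }1<p<4.
\end{cases}
\]
For $p=4$, it lies between constant multiples of $(\log n)^{1/2}n^{-3/4}$ and $(\log n)^{5/4}n^{-3/4}$. All the upper bounds hold for $\hat F^{\hat\lambda}$. The constants depend only on $(d,p,\rho)$, and only on $\rho$ when $p=\infty$.
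\end{corollary}

In particular, sub-Gaussian responses have the same rate as bounded ones, and the procedure does not need to know $p$.

\section{A planar example}\label{sec:example}
We now define the distributions used in Theorem~\ref{thm:lower}. The difficulty is that a spatial pattern in the responses usually favors small values of $k$, which settles the choice of weights. We avoid this with two kinds of points. \emph{Markers} carry a strong pattern that cannot be detected from their own neighbor rankings. \emph{Probes} see the markers from a special direction in which the pattern does appear, at a resolution that depends on how far away the markers are. The unknown parameter is a weak dependence between the response of a probe and the pattern it sees. The use of one point cloud with different patterns in different projections is reminiscent of the sets with prescribed projections of \citet{Falconer86}, although we do not use his theorem.

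The parameters are an even integer $h\geq4$, a mass $\alpha\in(0,1/4]$ and a small number $\zeta>0$.

\subsection{Construction}

\paragraph{A binary code.}
Consider the pairs of integers $(r,c)$ such that, for some \emph{level} $j\in\{h/2+1,\dots,h\}$,
\[
4^{j-1}<r\leq4^j,\qquad 0<c<4^h,\qquad c\text{ is an odd multiple of }4^j/2 .
\]
Each level contains $\frac344^h$ pairs, so their total number is $D=\frac38h4^h\geq4^h$. For a given $c$, the admissible values of $r$ form an interval. We can thus list the pairs as $(r_i,c_i)$, $1\leq i\leq D$, in such a way that $i=r_i+o(c_i)$ for some integer offsets $o(c)$.

Choose $Q=2^l-1\in[D,2D]$ and put $T=2Q$. Let $\chi(t)=\mathrm{Tr}(\vartheta^t)\in\{0,1\}$ for $t\in\mathbb Z$, where $\vartheta$ generates the multiplicative group of $\mathbb F_{2^l}$ and $\mathrm{Tr}$ is the trace to $\mathbb F_2$. This is a maximal length shift register sequence \citep{Golomb67}. The maps $x\mapsto\mathrm{Tr}(\vartheta^ix)$, $1\leq i\leq D$, are distinct nonzero linear forms over $\mathbb F_2$. Hence
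\begin{equation}\label{eq:code}
\sum_{t=1}^Q\chi(t+i)\chi(t+i')=\frac{Q+1}4\big(1+\one_{\{i=i'\}}\big),\qquad1\leq i,i'\leq D .
\end{equation}
For $1\leq c\leq4^h$, let $\nu(c)$ be the exponent of $2$ in $c$. Put $\chi_t(c)=\chi(t+o(c))$ if $c$ is one of the $c_i$, and $\chi_t(c)=0$ otherwise. With $\kappa=16^h$, define
\begin{equation}\label{eq:u}
\tau_t(c)=4^{\lceil\nu(c)/2\rceil-\chi_t(c)}\quad(c\leq4^h),\qquad
u_t(c)=-\sum_{1\leq c'<c}\kappa^{\tau_t(c')+1/2}\quad(c\leq4^h+1).
\end{equation}

\paragraph{Latent points.}
A \emph{foreground point} $\xi=(t,c,s,U,V)$ has independent coordinates, and we write $\mu$ for its law. The \emph{block} $t$ is uniform on $\{1,\dots,T\}$, the \emph{sign} $s$ is uniform on $\{-1,1\}$, $U$ is uniform on $[0,1]$, and $V$ is uniform on the unit ball of $\R^d$. The \emph{cell} $c$ equals $0$ with probability $1/3$, equals $4^h+1$ with probability $1/3$, and is otherwise uniform on $\{1,\dots,4^h\}$.

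The point is a probe if $c=0$ and a marker otherwise. Each block consists of two \emph{clusters}: its probes and its markers. The \emph{visible part} of a probe is its cluster together with $U$. The visible part of a marker is its cluster together with $(s,U)$.

\paragraph{Covariates.}
Identify $\R^2$ with the first two coordinates of $\R^d$. The covariate attached to $\xi$ is $x(\xi)=\zeta^{4t}(\omega+\zeta^5V)$, where
\begin{equation}\label{eq:embed}
\omega=\begin{cases}
(1+\zeta U)\,\big(1,\ \zeta^2s\kappa^{-t}\big)&\text{for a probe},\\[3pt]
\big(\tfrac34+\zeta^3u_t(c),\ \tfrac14+\zeta s\kappa^{t}+\zeta^2U\big)&\text{for a marker}.
\end{cases}
\end{equation}
The only role of $V$ is to give $X$ a density. We always take $\zeta$ small enough for $x(\xi)$ to lie in the unit ball.

\paragraph{Responses.}
For $1\leq i\leq D$, define
\[
\phi_i(\xi)=s\,\chi(t+i)\,\one_{\{c=0,\ t+r_i\leq T\}},\qquad
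g^\circ(\xi)=s\big(\one_{\{1\leq c\leq4^h\}}-\one_{\{c=4^h+1\}}\big).
\]
Fix $0<\eta\leq1/(2D)$. For $\theta\in\{0,1\}^D$, let $g_\theta=\eta\sum_i\theta_i\phi_i$, and define the law $P_\theta$ of $(X,Y)$ as follows.
\begin{itemize}
\item With probability $\alpha$, draw $\xi\sim\mu$, set $X=x(\xi)$, and draw $Y\in\{0,1\}$ with $\E[2Y-1\mid\xi]=g^\circ(\xi)+g_\theta(\xi)$.
\item With probability $1-\alpha$, draw a \emph{background point}: $X$ is uniform on the unit ball centered at $(10,0,\dots,0)$, and $Y=0$.
\end{itemize}
Averaging over $s$ for probes and over $c$ for markers gives
\begin{equation}\label{eq:balance}
\E_\mu[g^\circ\mid\text{visible part}]=\E_\mu[g_\theta\mid\text{visible part}]=0 .
\end{equation}
In particular, $\PP(Y=1)=\alpha/2$.

\subsection{Neighbor rankings and averages}
As $\zeta\to0$, the ranking by distance from an observer $\xi$ takes a simple form.

\begin{proposition}\label{prop:ranking}
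Each foreground point $\xi$, with block $t$ and sign $s$, defines a ranking $\prec_\xi$ of the foreground points. This ranking does not depend on $\zeta$, and its ties have probability zero. For $\mu^{\otimes3}$-almost all $(\xi,\xi',\xi'')$, the relation $\xi'\prec_\xi\xi''$ implies $|x(\xi)-x(\xi')|<|x(\xi)-x(\xi'')|$ for all small $\zeta$. Moreover:
\begin{itemize}
\item[i)] The clusters are ranked one after another, in an order determined by the cluster of $\xi$. Block $t$ comes first. Blocks $t+1,\dots,T$ follow in this order, each with its probes before its markers. The blocks $t'<t$ come last.
\item[ii)] If $\xi$ is a probe, the markers $\xi'$ of block $t+r$, $r\geq1$, are ranked by decreasing value of $u_{t+r}(c')+ss'\kappa^r$, with ties broken using $U'$.
\item[iii)] In every other case, the order inside a cluster depends only on the visible parts of the observer and of the ranked points.
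\end{itemize}
\end{proposition}

For $q\in(0,1]$, let $\mathcal B_q(\xi)$ be the initial segment of $\prec_\xi$ with $\mu$-mass $q$. The population version of the KNN average of $2Y-1$ is
\[
\bar f_q(\xi)=\frac1q\int_{\mathcal B_q(\xi)}(g^\circ+g_\theta)\,d\mu .
\]

\begin{proposition}\label{prop:profile}
Let $q_i=(3r_i+1+c_i4^{-h})/(3T)$. There are numbers $a_i\geq4^{-h}/8$ such that, for every $\theta$,
\[
\bar f_{q_i}=a_i\phi_i\quad(1\leq i\leq D),\qquad\bar f_1=0 .
\]
\end{proposition}

This explains the rate. By \eqref{eq:code}, the population dictionary contains $D\asymp h4^h$ well separated directions, each of amplitude about $4^{-h}$. Its convex hull contains every $g_\theta$ once $\eta\lesssim4^{-h}/D$. For constant $\alpha$, the coordinates of $\theta$ cannot be recovered if $\eta\asymp n^{-1/2}$. The two requirements allow $D\asymp n^{1/4}\sqrt{\log n}$, and the resulting regret is of order $D/n$.

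\section{Conclusion}
Convex aggregation of all KNN forecasts is much easier than their number suggests. For $d\geq2$ and a validation sample that is a fixed fraction of the training sample, validation error minimization is rate-optimal among rank-based estimators, both for bounded responses and under a moment of order $p>1$, $p\neq4$. The lower bound is a worst-case statement. Its covariate distribution depends on $n$ and is very irregular, and regular designs may allow faster rates. We have not determined the rate for $d=1$, the power of the logarithm at $p=4$, or what can be gained by estimators that are not rank-based.

\begin{thebibliography}{99}
\bibitem[Azadkia(2019)]{Azadkia19} Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
\bibitem[Ball and Pajor(1990)]{BP90} Ball, K. and Pajor, A. (1990). The entropy of convex bodies with ``few'' extreme points. \emph{London Math. Soc. Lecture Note Ser.}, 158:25--32.
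\bibitem[Biau et al.(2010)]{BCG10} Biau, G., C\'erou, F. and Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. \emph{J. Mach. Learn. Res.}, 11:687--712.
\bibitem[Bousquet et al.(2002)]{BKP02} Bousquet, O., Koltchinskii, V. and Panchenko, D. (2002). Some local measures of complexity of convex hulls and generalization bounds. \emph{COLT}. arXiv:math/0405340.
\bibitem[Breiman(1996)]{Breiman96} Breiman, L. (1996). Stacked regressions. \emph{Machine Learning}, 24:49--64.
\bibitem[Carl(1997)]{Carl97} Carl, B. (1997). Metric entropy of convex hulls in Hilbert spaces. \emph{Bull. London Math. Soc.}, 29:452--458.
\bibitem[Dombry and Zaoui(2024)]{DZ24} Dombry, C. and Zaoui, A. (2024). Distributional regression: CRPS-error bounds for model fitting, model selection and convex aggregation. \emph{NeurIPS}. arXiv:2411.13974.
\bibitem[Falconer(1986)]{Falconer86} Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. \emph{Proc. London Math. Soc.}, 53:48--64.
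\bibitem[Golomb(1967)]{Golomb67} Golomb, S. W. (1967). \emph{Shift Register Sequences}. Holden-Day.
\bibitem[Gy\"orfi et al.(2002)]{GKKW02} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Lecu\'e(2013)]{Lecue13} Lecu\'e, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli}, 19:2153--2166.
\bibitem[Liang et al.(2015)]{LRS15} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.
\bibitem[Matheson and Winkler(1976)]{MW76} Matheson, J. E. and Winkler, R. L. (1976). Scoring rules for continuous probability distributions. \emph{Management Science}, 22:1087--1096.
\bibitem[Mendelson(2002)]{Mendelson02} Mendelson, S. (2002). Improving the sample complexity using global data. \emph{IEEE Trans. Inform. Theory}, 48:1977--1991.
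\bibitem[Pic et al.(2023)]{Pic23} Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. \emph{Int. J. Forecasting}, 39:1564--1572.
\bibitem[Samworth(2012)]{Samworth12} Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.}, 40:2733--2763.
\bibitem[Stone(1977)]{Stone77} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620.
\bibitem[Tsybakov(2003)]{Tsybakov03} Tsybakov, A. B. (2003). Optimal rates of aggregation. \emph{COLT}.
\bibitem[Tsybakov(2009)]{Tsybakov09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[van der Vaart and Wellner(1996)]{vdVW96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Vershynin(2018)]{Vershynin18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
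\end{thebibliography}

\appendix

\section{Convex hulls of paths and concentration inequalities}\label{app:tools}
We write $\mathcal N(\mathcal F,\epsilon)$ for covering numbers and $\|x\|_N^2=N^{-1}\sum_ix_i^2$ for $x\in\R^N$. The variables $\sigma_1,\dots,\sigma_N$ are independent uniform signs.

\subsection{Known results}
We use four published results.
\begin{itemize}
\item[(K1)] \emph{Entropy of convex hulls} \citep[Theorem 2.6.9]{vdVW96}. Let $\mathcal F$ be a class in $L^2$ of a probability measure, with an envelope of norm $A>0$. If $\mathcal N(\mathcal F,\epsilon A)\leq2/\epsilon$ for $0<\epsilon<1$, then $\log\mathcal N(\mathrm{conv}\,\mathcal F,\epsilon A)\leq C\epsilon^{-2/3}$.
\item[(K2)] \emph{Dudley's bound} \citep[Theorem 8.1.6]{Vershynin18}. Let $H\subset\R^N$ contain $0$ and satisfy $\|x\|_N\leq\epsilon$ for all $x\in H$. For $u\geq0$, with probability at least $1-2e^{-u}$,
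\[
\sup_{x\in H}\frac1N\sum_i\sigma_ix_i\leq\frac C{\sqrt N}\Big(\int_0^{2\epsilon}\sqrt{\log\mathcal N(H,t)}\,dt+\epsilon\sqrt u\Big).
\]
\item[(K3)] \emph{Stone's lemma} \citep[Corollary 6.1]{GKKW02}. Take $n+1$ i.i.d.\ points with a density on $\R^d$. Almost surely, each point is among the $k$ nearest neighbors of at most $\gamma_dk$ of the others, where $\gamma_d$ depends only on $d$.
\item[(K4)] \emph{Assouad's lemma} \citep[Theorem 2.12]{Tsybakov09}. Consider laws indexed by $\theta\in\{0,1\}^D$, and let $d_H$ be the Hamming distance. If the total variation distance is at most $1/2$ whenever $d_H(\theta,\theta')=1$, then every estimator satisfies $\max_\theta\E_\theta d_H(\hat\theta,\theta)\geq D/4$.
\end{itemize}

\subsection{Application to the squared loss}
Let $P_N$ be the empirical measure of $N$ independent observations with law $P$. Let $b,f_\star,f_1,\dots,f_K$ be fixed functions with values in $[0,1]$, and let $f_0=0$. For $f\in\mathrm{conv}(f_0,\dots,f_K)$, put $L_f=(b-f)^2-(b-f_\star)^2$. Define
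\[
W=\sup_f\Big\{2(P-P_N)L_f-\tfrac14(P+P_N)L_f^2\Big\},\qquad
A=\sum_{k=1}^K\|f_k-f_{k-1}\|_{L^2(P_N)} .
\]

\begin{proposition}\label{prop:offset}
We have $\E W\leq C\big(\sqrt{\E A}\,N^{-3/4}+1/N\big)$. There is also an absolute constant $C_1$ such that, if $A\leq a$ almost surely,
\[
\E\exp\Big(\frac N{2C_1}\big(W-C_1\sqrt a\,N^{-3/4}\big)\Big)\leq4 .
\]
\end{proposition}

\begin{proof}
Let $H\subset\R^N$ be the set of vectors of values of the functions $L_f$ on the sample, and let
\[
W^\sigma=\sup_{x\in H}\frac1N\sum_i\big(4\sigma_ix_i-\tfrac12x_i^2\big).
\]
For every convex nondecreasing function $\Phi$,
\begin{equation}\label{eq:sym}
\E\Phi(W)\leq\E\Phi(W^\sigma).
\end{equation}
Indeed, Jensen's inequality allows us to replace $P$ by the empirical measure of an independent sample. The quadratic term is symmetric in the two samples, so random signs can be inserted in the linear term. The supremum is then at most the average of two variables distributed as $W^\sigma$, and convexity gives \eqref{eq:sym}.

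Now condition on the sample, and assume first that $A>0$. The class $\{f_0,\dots,f_K\}$ has the envelope $\sum_k|f_k-f_{k-1}|$. Its norm is at most $A$, and we enlarge it to have norm $A$. The class lies on a path of length $A$, so it is covered by $1+1/\epsilon$ balls of radius $\epsilon A$. Since $|L_f-L_{f'}|\leq2|f-f'|$, (K1) yields
\[
\log\mathcal N(H,\epsilon)\leq C(A/\epsilon)^{2/3},\qquad\epsilon>0 .
\]
Let $H_\epsilon\subset H$ be a minimal $\epsilon$-net, and let $x^\epsilon\in H_\epsilon$ be closest to $x$. Using $\|x\|_N^2\geq\frac12\|x^\epsilon\|_N^2-\epsilon^2$, we get
\[
W^\sigma\leq\max_{x\in H_\epsilon}\frac1N\sum_i\big(4\sigma_ix_i-\tfrac14x_i^2\big)+\frac{\epsilon^2}2+4\sup_{x\in H}\frac1N\sum_i\sigma_i(x_i-x^\epsilon_i).
\]
For each $x$, we have $\E\exp\big(\frac1{32}\sum_i(4\sigma_ix_i-\frac14x_i^2)\big)\leq1$. With probability at least $1-e^{-u}$, the maximum is therefore at most $32(\log|H_\epsilon|+u)/N$.

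The set $\{x-x^\epsilon:x\in H\}$ contains $0$ and has radius at most $\epsilon$. It lies in $H-H$, so its entropy at scale $t$ is at most $C(A/t)^{2/3}$. By (K2), with probability at least $1-2e^{-u}$, the last supremum is at most $CN^{-1/2}(A^{1/3}\epsilon^{2/3}+\epsilon\sqrt u)$. Choosing $\epsilon^2=\sqrt A\,N^{-3/4}$, we obtain
\begin{equation}\label{eq:tail}
\PP_\sigma\Big(W^\sigma>C_1\big(\sqrt A\,N^{-3/4}+u/N\big)\Big)\leq3e^{-u},\qquad u\geq0 .
\end{equation}
If $A=0$, then $H$ is a single point and \eqref{eq:tail} follows from the exponential bound alone. Both claims follow by integrating \eqref{eq:tail} and applying \eqref{eq:sym}.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Reduction to one threshold}
Fix a threshold $z$, which we mostly omit from the notation. Let $b(y)$ be either $\one_{\{y\leq z\}}$ or $\one_{\{y>z\}}$, chosen so that $\E b(Y)=v(z)$. Put
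\[
b_{(i)}(x)=b(Y_{(i)}(x)),\qquad f_k=\frac1k\sum_{i\leq k}b_{(i)},\qquad f_\lambda=\sum_k\lambda_kf_k .
\]
Then $S(\hat F_x^\lambda,y)=\int(b(y)-f_\lambda(x))^2dz$. Let $\lambda^*$ minimize $\Risk(\hat F^\lambda)$, and set $L_\lambda=(b-f_\lambda)^2-(b-f_{\lambda^*})^2$. With $P$ the law of $(X,Y)$ and $P_N$ the empirical measure of $\mathcal D_N'$, define
\[
W_z=\sup_{\lambda\in\Lambda_n}\Big\{2(P-P_N)L_\lambda-\tfrac14(P+P_N)L_\lambda^2\Big\}\geq0 .
\]

\begin{lemma}\label{lem:reduction}
We have $\Reg(\hat F^{\hat\lambda})\leq\int W_z\,dz$. Moreover, with $f_0=0$ and for every $K\leq n$,
\begin{equation}\label{eq:length}
\sum_{k=1}^K\|f_k-f_{k-1}\|_{L^2(P_N)}\leq2\sum_{k=1}^K\frac{\|b_{(k)}\|_{L^2(P_N)}}k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=f_{\hat\lambda}-f_{\lambda^*}$. The weights $\lambda^*$ and $\hat\lambda$ define projections onto convex sets in $L^2(P\otimes dz)$ and $L^2(P_N\otimes dz)$ respectively. Hence
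\[
\int PL_{\hat\lambda}\,dz\geq\int P\Delta^2dz,\qquad\int P_NL_{\hat\lambda}\,dz\leq-\int P_N\Delta^2dz .
\]
It follows that
\[
\Reg(\hat F^{\hat\lambda})=\int\big\{2(P-P_N)L_{\hat\lambda}-PL_{\hat\lambda}+2P_NL_{\hat\lambda}\big\}dz
\leq\int\big\{2(P-P_N)L_{\hat\lambda}-(P+P_N)\Delta^2\big\}dz .
\]
The first claim follows from $\Delta^2\geq L_{\hat\lambda}^2/4$. For the second, note that $f_1-f_0=b_{(1)}$ and
\[
f_k-f_{k-1}=\frac{b_{(k)}}k-\frac1{k(k-1)}\sum_{i<k}b_{(i)},\qquad k\geq2 .
\]
Apply the triangle inequality and $\sum_{k>i}\frac1{k(k-1)}=\frac1i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Condition on $\mathcal D_n$. Outside the interval $J=[\min_iY_i,\max_iY_i)$, all the $f_k$ with $k\geq1$ coincide and $W_z=0$. We may thus assume $B_n>0$. For $z\in J$, \eqref{eq:length} shows that Proposition~\ref{prop:offset} applies with $K=n$, $f_\star=f_{\lambda^*}$ and $a=2\log(en)$, and we have $W_z\leq W$. Let $\Phi(w)=\exp\big(\frac N{2C_1}(w-C_1\sqrt aN^{-3/4})\big)$. By Lemma~\ref{lem:reduction} and Jensen's inequality,
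\[
\E\big[\Phi\big(\Reg(\hat F^{\hat\lambda})/B_n\big)\mid\mathcal D_n\big]\leq\frac1{B_n}\int_J\E[\Phi(W_z)\mid\mathcal D_n]\,dz\leq4 .
\]
Markov's inequality gives the first claim and Jensen's inequality the second. In both cases, the term of order $1/N$ is absorbed by $N^{-3/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:tails}}
Fix $z$ and write $v=v(z)$ and $\ell=\log(e+nv)$. Let $\Gamma_k=\max_{k\leq k'\leq n}f_{k'}$. Expectations are now taken over all samples.

\begin{lemma}\label{lem:stone}
If $X$ has a density, then for $1\leq k\leq n$,
\[
\E f_k(X)\leq\gamma_dv,\qquad\E\Gamma_k(X)^2\leq C_d\frac{v(1+nv)}k,\qquad\E\Gamma_1(X)^2\leq C_dv\ell .
\]
\end{lemma}

\begin{proof}
Set $(X_0,Y_0)=(X,Y)$ and $\Sigma=\sum_{j=0}^nb(Y_j)$. Let $f_k^{(j)}$ be the average of $b$ over the $k$ nearest neighbors of $X_j$ among the other $n$ points. By (K3), $\sum_jf_k^{(j)}\leq\gamma_d\Sigma$. Also, $f_k^{(j)}\leq\min(1,\Sigma/k)$. Since $\E\Sigma^2=(n+1)v(1+nv)$, exchangeability gives
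\[
\E f_k(X)\leq\gamma_dv,\qquad\E f_k(X)^2\leq\gamma_dv\min\{1,(1+nv)/k\}.
\]
We have $f_{k'}\leq2f_{k''}$ whenever $k'\leq k''\leq2k'$. Hence $\Gamma_k^2\leq4f_n^2+4\sum_{j\geq0:\,2^jk\leq n}f_{2^jk}^2$. Summing the bounds on the second moments proves the last two claims.
\end{proof}

By Lemma~\ref{lem:reduction}, it suffices to show that $\E W_z\leq C_d\psi(v)$. Since $|L_\lambda|\leq b+\Gamma_1^2$,
\begin{equation}\label{eq:crude}
\E W_z\leq4\,\E[b(Y)+\Gamma_1(X)^2]\leq C_dv\ell .
\end{equation}
If $v\ell^2\leq1/N$, then $\psi(v)=v\ell$ and we are done. Assume from now on that $v\ell^2>1/N$, so that
\begin{equation}\label{eq:absorb}
1/n\leq1/N\leq v^{1/4}\sqrt\ell\,N^{-3/4}.
\end{equation}

We first remove the large values of $k$. Let $K=\min\{n,\lceil(e+nv)^4\rceil\}$ and $f_\lambda'=\sum_{k\leq K}\lambda_kf_k\in\mathrm{conv}(f_0,\dots,f_K)$. Let $W$ and $A$ be the variables of Proposition~\ref{prop:offset} for this $K$ and for $f_\star=f_{\lambda^*}$. If $K=n$, then $W_z\leq W$. If $K<n$, then
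\[
|(b-f_\lambda)^2-(b-f'_\lambda)^2|\leq2\Gamma_K(b+\Gamma_1).
\]
The maps $L\mapsto\pm2L-L^2/4$ are $3$-Lipschitz on $[-1,1]$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:stone} then give
\[
\E W_z-\E W\leq12\,\E[\Gamma_K(b+\Gamma_1)]\leq C_dv\sqrt{\frac{(1+nv)\ell}K}\leq\frac{C_dv}{e+nv}\leq\frac{C_d}n .
\]

It remains to bound the length $A$. Let $H_K=\sum_{k\leq K}1/k\leq C\ell$. Summation by parts gives $\sum_{k\leq K}b_{(k)}/k=f_K+\sum_{k<K}f_k/(k+1)$, whose expectation is at most $\gamma_dvH_K$. By \eqref{eq:length} and the inequalities of Jensen and Cauchy--Schwarz,
\[
\E A\leq2\sum_{k\leq K}\frac{(\E b_{(k)}(X))^{1/2}}k\leq2\Big(H_K\sum_{k\leq K}\frac{\E b_{(k)}(X)}k\Big)^{1/2}\leq C_d\sqrt v\,\ell .
\]
Apply Proposition~\ref{prop:offset} given $\mathcal D_n$, and then average over $\mathcal D_n$. With \eqref{eq:absorb}, this yields $\E W_z\leq C_dv^{1/4}\sqrt\ell\,N^{-3/4}$. Together with \eqref{eq:crude}, this proves the theorem. \qed

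\section{Proofs for Section~\ref{sec:example}}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:ranking}]
All asymptotics are for $\zeta\to0$, with $h$ and the latent points fixed. Write $x,x',x''$ for the covariates of $\xi,\xi',\xi''$. Let $\omega_0$ be the limit of $\omega$ in \eqref{eq:embed}. It is $(1,0)$ for a probe and $(\frac34,\frac14)$ for a marker.

\emph{Order of the clusters.} The distance $|x-x'|$ is
\begin{itemize}
\item $o(\zeta^{4t})$ if $\xi'$ is in the cluster of $\xi$;
\item $\zeta^{4t}(\sqrt2/4+o(1))$ if $\xi'$ is in the other cluster of block $t$;
\item $\zeta^{4t}(|\omega_0|+o(1))$ if $t'>t$, where $|\omega_0|\in\{1,\sqrt{10}/4\}$;
\item $\zeta^{4t'}(|\omega_0'|+o(1))$ if $t'<t$.
\end{itemize}
This orders all the clusters, except those with $t'>t$ among themselves. For these,
\[
|x|^2-|x-x'|^2=2\zeta^{4(t+t')}\big(\langle\omega_0,\omega_0'\rangle+o(1)\big).
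\]
If $\xi$ is a probe, the inner product is $1$ for a probe $\xi'$ and $\frac34$ for a marker $\xi'$. If $\xi$ is a marker, the two values are $\frac34$ and $\frac58$. All are positive, and i) follows.

\emph{Order inside the cluster of $\xi$.} For probes, $\zeta^{-4t}|x-x'|=\zeta|U-U'|+O(\zeta^2)$. For markers,
\[
\zeta^{-4t}|x-x'|=\big|\zeta(s-s')\kappa^t+\zeta^2(U-U')\big|+O(\zeta^3).
\]
In both cases, the limiting order depends on visible parts only, and ties have probability zero.

\emph{Order inside another cluster.} Let $\xi'$ and $\xi''$ lie in a common cluster other than that of $\xi$, with $U'\neq U''$. We use the identity
\begin{equation}\label{eq:diff}
|x-x'|^2-|x-x''|^2=\langle x'-x'',\ x'+x''-2x\rangle .
\end{equation}
For probes $\xi',\xi''$, the direction of $x'-x''$ tends to $\pm(1,0)$, with the sign of $U'-U''$. For markers, it tends to $\pm(0,1)$, according to the lexicographic order of $(s',U')$ and $(s'',U'')$. The direction of $x'+x''-2x$ tends to that of $-\omega_0$ if $t'>t$, of $\omega_0'-\omega_0$ if $t'=t$, and of $\omega_0'$ if $t'<t$.

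The first coordinate of this last vector is never zero. When $\xi'$ is a marker, its second coordinate is zero only if $\xi$ is a probe and $t'>t$. Outside that case, the eventual sign of \eqref{eq:diff} is determined by visible parts, which proves iii).

In the remaining case, write $t'=t+r$. Then
\begin{align*}
x'+x''-2x&=-2\zeta^{4t}(1+\zeta U)\big[(1,\ \zeta^2s\kappa^{-t})+O(\zeta^4)\big],\\
x'-x''&=\zeta^{4t'}\big[\big(\zeta^3(u_{t'}(c')-u_{t'}(c'')),\ \zeta(s'-s'')\kappa^{t'}+\zeta^2(U'-U'')\big)+O(\zeta^5)\big].
\end{align*}
So \eqref{eq:diff} is a negative multiple of
\[
\zeta^3\big[u_{t'}(c')-u_{t'}(c'')+s(s'-s'')\kappa^r\big]+\zeta^4s\kappa^{-t}(U'-U'')+O(\zeta^5).
\]
This proves ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
By \eqref{eq:balance}, the integral of $g^\circ+g_\theta$ vanishes on every set defined by visible parts, and in particular on every cluster. Hence $\bar f_1=0$. If $\xi$ is a marker, Proposition~\ref{prop:ranking} shows that $\mathcal B_q(\xi)$ is such a set, so $\bar f_q(\xi)=0$ for all $q$.

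Let $\xi$ be a probe with block $t$ and sign $s$, and let $(r,c)=(r_i,c_i)$ have level $j$. Note that $q_i\leq(4^h+1)/T\leq1$. If $t+r>T$, then $\mathcal B_{q_i}(\xi)$ contains all of the blocks $t,\dots,T$. The rest of it is defined by visible parts, so $\bar f_{q_i}(\xi)=0$.

Assume now that $t'=t+r\leq T$. Then $\mathcal B_{q_i}(\xi)$ consists of the blocks $t,\dots,t'-1$, the probes of block $t'$, and an initial segment of mass $c4^{-h}/(3T)$ of the markers of block $t'$. Only this last segment contributes to the integral.

Call the boundary between cells $c'$ and $c'+1$ the \emph{cut} $c'$. Say that it is \emph{open} if $\tau_{t'}(c')\geq r$, and \emph{closed} otherwise. By \eqref{eq:u}, the function $u_{t'}$ drops by at least $4^h\kappa^r>2\kappa^r$ across an open cut. It drops by at most $4^{-h}\kappa^r$ across a closed cut, and hence by at most $\kappa^r$ between consecutive open cuts. By Proposition~\ref{prop:ranking}-ii), the runs of cells delimited by open cuts are therefore ranked from left to right. Within a run, all the markers with sign $s$ come before all those with sign $-s$.

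Since $4^{j-1}<r\leq4^j$, a cut $c'$ is open if and only if $\lceil\nu(c')/2\rceil-\chi_{t'}(c')\geq j$. Recall that $\chi_{t'}(c')=0$ when $\nu(c')$ is even. Thus the cuts with $\nu(c')\geq2j$ are open, including the cut $4^h$, and those with $\nu(c')\leq2j-2$ are closed. The cut $c$ has $\nu(c)=2j-1$. It is open if and only if $\chi_{t'}(c)=\chi(t+r+o(c))=\chi(t+i)$ equals $0$.

If $\chi(t+i)=0$, the segment consists of the cells $1,\dots,c$, and $g^\circ$ has integral zero on it. If $\chi(t+i)=1$, the cells $c-4^j/2+1,\dots,c+4^j/2$ form one run. The segment then consists of all earlier cells and of the markers of this run that have sign $s$. The integral of $g^\circ$ on it is $s4^{j-h}/(6T)$. Dividing by $q_i$ gives $\bar f_{q_i}=a_i\phi_i$, with
\[
a_i=\frac{4^{j-h}}{2(3r+1+c4^{-h})}\geq\frac{4^{j-h}}{2(3\cdot4^j+2)}\geq\frac{4^{-h}}8 .\qedhere
\]
\end{proof}

\section{Proofs of the lower bound and of the minimax rates}\label{app:lower}

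\subsection{Proof of Theorem~\ref{thm:lower}}
We use the laws $P_\theta$ of Section~\ref{sec:example} with $\alpha=2v$. Put $m=n\alpha$ and $\eta=1/(4\sqrt m)$, and let $h$ be the largest even integer such that $h16^h\leq\sqrt m$. For $m_0$ large enough, we have $h\geq4$, $h\asymp\log m$ and $h16^h\asymp\sqrt m$. Consequently,
\begin{equation}\label{eq:params}
D\asymp m^{1/4}\sqrt{\log m},\qquad8\eta4^hD\leq\tfrac34 .
\end{equation}
In particular $\eta\leq1/(2D)$, so that $|g_\theta|\leq1/2$. We write $Z=2Y-1$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

Extend $\prec_\xi$ by ranking the background points last, in increasing order of $|X|$. For a foreground point $\xi$, let $\pi_0(\xi)$ be the resulting ranking of the $n+N$ observations. Let $\hat f_k(\xi)$ be the average of $Z$ over the first $k$ training points in this ranking, and let $\hat f_\lambda=\sum_k\lambda_k\hat f_k$.

\paragraph{Step 1: a mixture that is close to $g_\theta$.}
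Fix $\xi$ and $q\in(0,1]$, and let $k=\lceil mq\rceil$. Let $K$ be the number of training points in $\mathcal B_q(\xi)$, and let $\Sigma$ be the sum of their values of $Z$. These variables have means $mq$ and $mq\bar f_q(\xi)$, and their variances are at most $mq\leq k$. The $K$ points come first in the ranking, so $|k\hat f_k(\xi)-\Sigma|\leq|k-K|$. Hence
\[
k|\hat f_k(\xi)-\bar f_q(\xi)|\leq|\Sigma-\E\Sigma|+|K-\E K|+2,
\]
and therefore $\E_\theta\|\hat f_k-\bar f_q\|^2\leq16/k$.

Define $\lambda^\theta\in\Lambda_n$ by placing mass $\eta\theta_i/a_i$ at $\lceil mq_i\rceil$ for each $i$, and the remaining mass at $\lceil m\rceil$. This is possible by \eqref{eq:params}. By Proposition~\ref{prop:profile}, the same mixture of the functions $\bar f_{q_i}$ and $\bar f_1$ equals $g_\theta$. Since $q_i\geq r_i/T\geq2^h/(4D)$, convexity gives
\begin{equation}\label{eq:oracle}
\E_\theta\|\hat f_{\lambda^\theta}-g_\theta\|^2\leq64\cdot2^{-h}\,\frac Dm .
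\end{equation}

\paragraph{Step 2: reduction to the estimation of $g_\theta$.}
For a distribution function $F$, put $f(F)=1-2\int_0^1F(z)\,dz\in[-1,1]$. For $y\in\{0,1\}$, Jensen's inequality gives
\begin{equation}\label{eq:brier}
S(F,y)\geq\tfrac14\big(2y-1-f(F)\big)^2 .
\end{equation}
The right-hand side lies in $[0,1]$, and equality holds if $F$ is supported on $\{0,1\}$.

Let $\Psi$ define the estimator $\tilde F$, and set $\tilde f(\xi)=f\big(\Psi(\mathcal D_n,\mathcal D_N',\pi_0(\xi))\big)$. Let $\delta_\zeta$ be the probability that $\pi(x(\xi))\neq\pi_0(\xi)$ for an independent $\xi\sim\mu$. It depends neither on $\theta$ nor on $\Psi$. By Proposition~\ref{prop:ranking} and dominated convergence, $\delta_\zeta\to0$ as $\zeta\to0$. We fix $\zeta$ such that $\delta_\zeta\leq e^{-n/2}$.

At a background test point, the loss of $\tilde F$ is nonnegative. The loss of $\hat F^{\lambda^\theta}$ there is at most $1$, and it is zero unless fewer than $m\leq n/4$ training points are background points. By Hoeffding's inequality, this event has probability at most $e^{-n/2}$. At a foreground test point, we use \eqref{eq:brier} and replace $\pi$ by $\pi_0$ in both forecasts. With $g=g^\circ+g_\theta$, this gives
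\[
\E_\theta[\Reg(\tilde F)]\geq\E_\theta\big[\Risk(\tilde F)-\Risk(\hat F^{\lambda^\theta})\big]
\geq\frac\alpha4\,\E_\theta\big[\|\tilde f-g\|^2-\|\hat f_{\lambda^\theta}-g\|^2\big]-3e^{-n/2}.
\]
When $\xi$ is a marker, $\pi_0(\xi)$ depends on $\xi$ only through its visible part. By \eqref{eq:balance}, both $\tilde f$ and $\hat f_{\lambda^\theta}$ are thus orthogonal to $g^\circ$, for every realization of the samples. So is $g_\theta$, which vanishes on markers. The terms $\|g^\circ\|^2$ cancel, and we obtain
\begin{equation}\label{eq:reduced}
\E_\theta[\Reg(\tilde F)]\geq\frac\alpha4\,\E_\theta\big[\|\tilde f-g_\theta\|^2-\|\hat f_{\lambda^\theta}-g_\theta\|^2\big]-3e^{-n/2}.
\end{equation}

\paragraph{Step 3: the function $g_\theta$ cannot be estimated well.}
For $t\leq Q$, we have $t+r_i\leq T$ for all $i$. By \eqref{eq:code},
\[
\|g_\theta-g_{\theta'}\|^2\geq\frac{\eta^2}{3T}\sum_{t=1}^Q\Big(\sum_{i=1}^D(\theta_i-\theta_i')\chi(t+i)\Big)^2\geq\frac{\eta^2}{24}\,d_H(\theta,\theta').
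\]
Let $\hat\theta$ minimize $\|\tilde f-g_{\theta'}\|$ over $\theta'$. It is a function of the two samples and of their latent variables. Since $\|g_{\hat\theta}-g_\theta\|\leq2\|\tilde f-g_\theta\|$,
\[
\|\tilde f-g_\theta\|^2\geq\frac{\eta^2}{96}\,d_H(\hat\theta,\theta).
\]
Suppose that $d_H(\theta,\theta')=1$. The latent variables have the same law under $\theta$ and $\theta'$, and only the responses of probes are affected. The Kullback--Leibler divergence between signs with means $a,a'\in[-\frac12,\frac12]$ is at most $(a-a')^2/(1-a'^2)\leq\frac43(a-a')^2$. The divergence between the two laws of the samples, latent variables included, is therefore at most
\[
(n+N)\cdot\frac\alpha3\cdot\frac43\eta^2\leq\frac1{18}.
\]
By Pinsker's inequality and (K4), some $\theta$ satisfies
\[
\E_\theta\|\tilde f-g_\theta\|^2\geq\frac{\eta^2D}{384}=\frac{D}{6144\,m}.
\]
For this $\theta$, \eqref{eq:oracle} and \eqref{eq:reduced} give
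\[
\E_\theta[\Reg(\tilde F)]\geq\frac D{4n}\Big(\frac1{6144}-64\cdot2^{-h}\Big)-3e^{-n/2}.
\]
When $m_0$ is large enough, the right-hand side is at least a constant multiple of $D/n$. We conclude with \eqref{eq:params} and $m=2nv$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
In this proof, constants may depend on $(d,p,\rho)$.

\paragraph{Lower bounds.}
For $p\geq4$, apply Theorem~\ref{thm:lower} with $v=1/8$. For $p<4$, apply it with $v=m_0/n$ and multiply the responses by $v^{-1/p}$. Then $\|Y\|_{L^p}=1$. This rescaling preserves the class of rank-based estimators and multiplies the CRPS by $v^{-1/p}$. The regret is thus at least a constant multiple of $n^{1/p-1}$.

\paragraph{Upper bounds.}
For $p=\infty$, apply Theorem~\ref{thm:upper} with $B_n\leq2$. For finite $p$, apply Theorem~\ref{thm:tails}. The function $\psi$ is nondecreasing, and $v(z)\leq\PP(|Y|\geq|z|)\leq\min(1,|z|^{-p})$.

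If $p>4$, then $\int v(z)^{1/4}dz\leq C$, which gives the claim. If $1<p<4$, the substitution $|z|=n^{1/p}u$ gives
\[
\int\psi(v(z))\,dz\leq Cn^{1/p-1}\int_0^\infty\min\Big\{u^{-p}\log(e+u^{-p}),\ u^{-p/4}\sqrt{\log(e+u^{-p})}\Big\}\,du .
\]
The last integral converges at $0$ because $p<4$, and at infinity because $p>1$.

If $p=4$, the regions $|z|\leq1$ and $|z|\geq n^{1/4}$ contribute at most $C\sqrt{\log n}\,n^{-3/4}$. On the remaining region $J$, H\"older's inequality gives
\[
\int_Jv(z)^{1/4}dz\leq\Big(\int_J|z|^3v(z)\,dz\Big)^{1/4}\Big(\int_J\frac{dz}{|z|}\Big)^{3/4}\leq C(\log n)^{3/4}.
\]
This yields the bound $C(\log n)^{5/4}n^{-3/4}$. \qed

\end{document}
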